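# Which Exploration Noise Can Be Switched Off for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods train with noise that is usually removed before deployment. Existing guarantees for this practice require a regular environment and a small noise. In this paper, we determine exactly when neither is needed. Among all additive noises, only the *multivariate Laplace* law, a Gaussian with exponentially distributed variance, can be switched off at every local optimum without lowering the return. Every other action noise can lose almost the whole return, and for Gaussian noise no rule for rounding the learned policy to a stationary deterministic one avoids this. We then show that the best trade-off between score variance and deployment loss is exponential. Finally, we analyze a parameter-based PG method with Laplace noise. Its *cumulative* deployment loss over $K$ episodes is $O(\log K)$, for any fixed noise level and step size, assuming only bounded returns.

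## 1. Introduction

*Policy gradient* (PG) methods explore by perturbing either the actions or the parameters of a deterministic policy. The two approaches are called *action-based* (AB) and *parameter-based* (PB) exploration. After training, the perturbation is typically switched off. The policy that is deployed is therefore different from the one that was optimized.

Montenegro et al. (2024) gave a theory of this practice. If the return is $L$-Lipschitz and the noise has dimension $d$ and scale $\sigma$, switching the noise off changes the return by at most $L\sigma\sqrt d$. Their guarantees become informative by taking $\sigma$ proportional to the target accuracy $\epsilon$. This raises their sample complexity from $\widetilde O(\epsilon^{-3})$ to $\widetilde O(\epsilon^{-7})$, or to $\widetilde O(\epsilon^{-5})$ under smoothness.

Practice relies on something stronger. In the main experiments of the same paper, $\sigma^2$ is as large as $100$, yet the mean deployed return exceeds the mean training return in 29 of 30 configurations. This cannot be a general law, since Gaussian search can converge to the centre of a "donut", where the objective is worst (Lehman et al., 2018). We therefore ask whether some noise makes the training return a *lower bound* on the deployed return, in every environment and at every noise level.

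**Original Contributions.** We answer this question as follows.

- We show that Laplace noise is the *only* noise with this property at all local optima (Sections 3 and 4). In tasks that are deterministically won or lost, all its local optima deploy to optimal policies.
- We prove a zero–one law for AB exploration: a noise either never loses or can lose almost everything. In the Gaussian case, the failure persists under every rounding rule (Section 4).
- We prove that, with score variance $cd/\sigma^2$, the smallest worst-case loss is $L\sigma\sqrt d\,e^{-\Theta(c)}$ for $d\ge3$ (Section 5).
- We bound the cumulative loss along the iterates of a PB method by $O(\log K)$, with no continuity and no gradient domination. We also give a finite-sample guarantee for AB exploration (Section 6).

All proofs are in Appendix A.

## 2. Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean and $x_+=\max\{x,0\}$. A *noise* is a random vector $Z\in\mathbb R^d$ with law $\Phi$. For a function $f$, we write $\bar f(\theta)=\mathbb E f(\theta+Z)$. The class $C_b^\infty$ contains the smooth functions that are bounded together with each derivative. Throughout, $W\sim\mathrm{Exp}(1)$ and $\xi\sim\mathcal N(0,I_d)$ are independent.

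**Markov Decision Processes.** An MDP has states $\mathcal S$, Euclidean actions, transition kernel $p$, rewards $r\in[0,1]$, initial law $\rho_0$ and discount $\gamma\in(0,1)$. Returns and values are multiplied by $1-\gamma$, so they lie in $[0,1]$. We denote by $J_{\mathrm D}$ the expected return of a deterministic policy.

**Action-Based (AB) Exploration.** Given $\mu:\mathcal S\to\mathbb R^d$, the noisy policy plays $\mu(s_t)+Z_t$, with $Z_t\sim\Phi$ independent across steps. Its expected return is $J_{\mathrm A}(\mu)$. Its value functions satisfy $V^\mu(s)=\bar Q^\mu(s,\mu(s))$, where the bar acts on the action. For any stationary policy $\pi$ with normalized discounted state occupancy $\omega^\pi$, the performance difference lemma (Kakade and Langford, 2002) states that
$$J(\pi)-J_{\mathrm A}(\mu)=\frac1{1-\gamma}\,\mathbb E_{s\sim\omega^\pi,\,a\sim\pi(\cdot|s)}\big[Q^\mu(s,a)-V^\mu(s)\big].\tag{1}$$

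**Parameter-Based (PB) Exploration.** Given deterministic policies $\mu_\theta$ with $\theta\in\mathbb R^d$, each episode is played with $\mu_{\theta+Z}$, as in PGPE (Sehnke et al., 2010). The training objective is $J_{\mathrm P}=\bar J_{\mathrm D}$. We use only that an episode produces a return in $[0,1]$ whose mean is Borel measurable in the parameter. Finite horizons and partial observability are thus included. Suprema are denoted by $J_{\mathrm D}^*$ and $J_{\mathrm P}^*$.

## 3. Lossless Exploration Noise

We first state the desired property in terms of the noise alone.

**Definition 3.1 (Lossless noise).** A noise is *globally lossless* if $f(\theta)\ge\bar f(\theta)$ for every bounded continuous $f$ and every global maximizer $\theta$ of $\bar f$. It is *locally lossless* if the same holds at every local maximizer.

The local notion is the relevant one for PG, which need not find a global optimum.

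**Definition 3.2 (Resolvent and Laplace noise).** A *resolvent noise* has the law of $X_W$, where $X$ is a Lévy process independent of $W$. A *Laplace noise* is the special case $Z=Wm+\sqrt W\,\Sigma^{1/2}\xi$, with $m\in\mathbb R^d$ and $\Sigma\succeq0$. We write $\mathrm{Lap}(\sigma)$ for the law of $\sigma\sqrt W\xi$.

The law $\mathrm{Lap}(\sigma)$ has mean zero and covariance $\sigma^2I_d$, so it is a white noise in the sense of Montenegro et al. (2024). Sampling it takes one more scalar than sampling a Gaussian.

**Theorem 3.3 (Characterization of lossless noise).** *For every law $\Phi$ on $\mathbb R^d$:*

*(i) $\Phi$ is globally lossless if and only if it is a resolvent noise;*

*(ii) $\Phi$ is locally lossless if and only if it is a Laplace noise.*

*When either property holds, it extends to bounded upper semicontinuous $f$. When it fails, there is a witness $f\in C_b^\infty$ with $f(0)<\bar f(0)$ for which $0$ is the unique global maximizer of $\bar f$ in case (i), and a strict local maximizer in case (ii).*

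For smooth $f$, the mechanism behind $\mathrm{Lap}(\sigma)$ is the identity
$$f-\bar f=-\tfrac{\sigma^2}{2}\operatorname{tr}\nabla^2\bar f.\tag{2}$$
The gain from deployment is proportional to the curvature of the training objective, which has the right sign at a maximum.

Lévy exponents grow at most quadratically. Hence the characteristic function of a resolvent noise satisfies $|\varphi(y)|\ge c/(1+\|y\|^2)$ for some $c>0$. This excludes Gaussian, uniform, logistic and Student noise, along with all their translates. For $d\ge2$, it also excludes independent Laplace coordinates: the variable $W$ must be shared.

## 4. Deploying Deterministic Policies

In this section, we transfer the characterization to MDPs and show what happens when it fails.

**Theorem 4.1 (Lossless deployment).** *Let the noise be Laplace, with any scale.*

*(i) (PB exploration) If $J_{\mathrm D}$ is upper semicontinuous, then $J_{\mathrm D}(\theta)\ge J_{\mathrm P}(\theta)$ at every local maximizer $\theta$ of $J_{\mathrm P}$.*

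*(ii) (AB exploration) Suppose that $r(s,\cdot)$ is continuous and $p(\cdot|s,\cdot)$ is continuous in total variation, for every $s$. If $\mu$ is a local maximizer of $J_{\mathrm A}$ among measurable maps, in the supremum distance, then $J_{\mathrm D}(\mu)\ge J_{\mathrm A}(\mu)$.*

*(iii) (AB exploration, arbitrary architecture) Over a finite horizon, play $\mu_\theta(s_t)+b_t+\sigma\sqrt W\xi_t$, with trainable offsets $b_t$, independent standard Gaussians $\xi_t$, and one draw of $W$ per episode. Suppose that the noiseless expected return is upper semicontinuous in $b$. Then it is at least the noisy one at every local maximizer $(\theta,b)$ of the latter.*

*At global maximizers, (i) and (ii) hold for every resolvent noise.*

No Lipschitz constant or coverage coefficient appears. Some freedom in the policy class is necessary for AB exploration, because a stochastic policy can outperform every deterministic policy of a restricted class (Sutton and Barto, 2018, Example 13.1).

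Montenegro et al. (2024) ask whether enough noise can eliminate local optima. Theorem 4.1 gives a partial answer, in which the shape of the noise matters and its amount does not.

**Corollary 4.2 (No spurious local optima).** *Consider PB exploration with $\mathrm{Lap}(\sigma)$, for any $\sigma>0$. Suppose that $J_{\mathrm D}=\mathbf 1_G$ for a closed set $G$ of positive Lebesgue measure. Then every local maximizer of $J_{\mathrm P}$ is an optimal deterministic policy.*

The set $G$ may be nonconvex and disconnected. With Gaussian noise and $G=\{\sigma/2\le\|\theta\|\le\sigma\}$, instead, the only local maximizer is $0\notin G$.

We now turn to the converse. In the next statement, actions in absorbing states are irrelevant and are ignored.

**Theorem 4.3 (Zero–one law for AB exploration).** *Let $\delta\in(0,1)$.*

*(i) (Switching off) If $\Phi$ is not a resolvent noise, there is a three-state MDP in which $\mu\equiv0$ is the unique global maximizer of $J_{\mathrm A}$ and*
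$$J_{\mathrm A}(0)=1-\delta,\qquad J_{\mathrm D}(0)\le\delta.$$
*If $\Phi$ is not Laplace, the same holds with $0$ a strict local maximizer.*

*(ii) (Arbitrary rounding) Suppose that no translate of $\Phi$ is a resolvent noise, as is the case for Gaussian noise. There is a finite family of finite-state MDPs, differing only in their transitions, with the following properties. In each one, $\mu\equiv0$ is the unique global maximizer of $J_{\mathrm A}$ and $J_{\mathrm A}(0)=1-\delta$. Every stationary deterministic policy has average return at most $\delta$ over the family.*

*In all these MDPs, rewards do not depend on the action, and the logarithm of each nonzero transition probability is a $C_b^\infty$ function of the action.*

Part (ii) defeats every rule, randomized or not, that converts the learned Gaussian policy into a stationary deterministic one without further information about the transitions. Examples are taking the mean, or sampling one action per state and freezing it. The members of the family even share the same state-value function.

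This also separates the two kinds of exploration. With PB exploration, one can always deploy a frozen sample $\theta+Z$ in place of the learned parameter and obtain $J_{\mathrm P}(\theta)$ on average. Stationary AB exploration has no such alternative.

## 5. The Price in Score Variance

Bounds on the variance of PG estimators depend on the Fisher information of the noise density $\phi$,
$$\mathcal I(\Phi)=\mathbb E\|\nabla\log\phi(Z)\|^2=4\int\|\nabla\sqrt\phi\|^2,$$
which we set to $\infty$ unless $\sqrt\phi\in H^1(\mathbb R^d)$. Montenegro et al. (2024) assume that $\mathcal I(\Phi)\le cd/\sigma^2$. Gaussian noise attains the smallest possible value, $c=1$. We now determine what a larger $c$ can achieve.

Let $\mathcal W(\sigma,c)$ contain the zero-mean noises with $\mathbb E\|Z\|^2\le d\sigma^2$ and $\mathcal I(\Phi)\le cd/\sigma^2$. The worst deployment loss per unit Lipschitz constant is
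$$\ell(\Phi)=\sup\big\{\bar f(\theta)-f(\theta):\ f\text{ bounded and 1-Lipschitz},\ \theta\in\arg\max\bar f\big\}.$$

**Theorem 5.1 (Exponential trade-off).** *For every $d\ge3$, $c\ge1$ and $\sigma>0$,*
$$\frac1{81}\exp\Big(-\frac c2\cdot\frac{d^2}{(d-2)^2}\Big)\ \le\ \inf_{\Phi\in\mathcal W(\sigma,c)}\frac{\ell(\Phi)}{\sigma\sqrt d}\ \le\ \exp\Big(-\frac{c-1}2\Big).$$
*The upper bound is achieved by $Z=\sigma\sqrt{\eta+(1-\eta)W}\,\xi$ with $\eta=e^{1-c}$, and it holds at local maximizers too.*

For $d\ge c$, the two bounds agree up to a universal constant. At $c=1$, the upper bound gives the known loss $L\sigma\sqrt d$.

To guarantee a loss of at most $\epsilon$, Gaussian noise must shrink until its Fisher information is $\Omega(d^2L^2/\epsilon^2)$. The noise of Theorem 5.1 keeps its scale and, for $\epsilon\le L\sigma\sqrt d$, needs Fisher information only
$$\frac d{\sigma^2}\Big(1+2\log\frac{L\sigma\sqrt d}{\epsilon}\Big).$$
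The lower bound shows that the logarithm is unavoidable.

## 6. Convergence Analysis

So far, we have considered exact optima. In this section, we obtain guarantees for the iterates of PG methods.

Fix a step size $\zeta\in(0,1]$ and let $\Lambda=1+\log(1/\zeta)$. At every iteration, draw fresh $W$ and $\xi$, and set
$$Z=\sigma\sqrt W\,\xi,\qquad Z^-=\sigma\sqrt{(W-\zeta)_+}\,\xi,\qquad\Delta=Z-Z^-.$$
We initialize with $\theta_0\sim\mathcal N(\theta_{\rm in},\sigma_0^2I)$. The scale $\sigma_0>0$ enters the bounds only logarithmically, so it can be very small.

### 6.1 PB Exploration

**Laplace PGPE.** At iteration $k$, play one episode with $\mu_{\theta_k+Z}$ and observe its return $R$. With probability $R$, set $\theta_{k+1}=\theta_k+\Delta$. Otherwise, set $\theta_{k+1}=\theta_k$.

When $W\gg\zeta$, we have $\Delta\approx\frac{\zeta\sigma^2}{2}\cdot\frac{Z}{\sigma^2W}$, and the last factor is the Gaussian score for variance $\sigma^2W$. The method is thus PGPE with a random variance, a binarized return, and a step that never overshoots the sampled parameter.

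**Theorem 6.1 (Logarithmic cumulative deployment loss).** *Let $J_{\mathrm D}:\mathbb R^d\to[0,1]$ be any Borel function. For all $\sigma>0$, $\zeta\in(0,1]$ and $K\ge1$, Laplace PGPE satisfies the following.*

*(i) (Deployment) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{k=1}^K\big(J_{\mathrm P}(\theta_k)-J_{\mathrm D}(\theta_k)\big)\le\frac2\zeta\Big(d\log\Big(2+\frac{2K\sigma}{\sigma_0}\Big)+2\log\frac1\delta\Big).$$
*The same bound holds in expectation without the term in $\delta$.*

*(ii) (Optimization)*
$$\frac1K\sum_{k=1}^K\sigma^2\,\mathbb E\|\nabla J_{\mathrm P}(\theta_k)\|^2\le\frac4{\zeta K}+24\,d\zeta\Lambda^2.$$

With $\zeta=K^{-1/2}$, the average gradient norm is $\widetilde O(K^{-1/4})$, as usual, while the average deployment loss is at most $\widetilde O(K^{-1/2})$. The noise is never annealed, and the learned parameter is never tested.

The proof is a volume argument. By (2), a deployment loss corresponds to a Hessian with positive trace, so gradient ascent expands volume wherever deployment loses. Since the iterates remain in a region of size polynomial in $K$, the total expansion is limited. The choice of $\Delta$ makes this argument exact for the stochastic update, with no derivatives involved.

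Global convergence follows under *weak gradient domination*. We require it only along the run, since imposing it on all of $\mathbb R^d$ makes every parameter $\beta$-optimal (Naskar et al., 2026, Theorem 3.5).

**Corollary 6.2 (Global convergence).** *Let $\epsilon\in(0,1]$, $\alpha\ge\sigma$ and $\beta\ge0$. Let $\zeta$ be the largest step size with $24d\alpha^2\zeta\Lambda^2\le\sigma^2\epsilon^2$. Suppose that, for every $k<K$,*
$$J_{\mathrm P}^*-\mathbb EJ_{\mathrm P}(\theta_k)\le\alpha\,\mathbb E\|\nabla J_{\mathrm P}(\theta_k)\|+\beta.$$
*Then a uniformly chosen iterate $\hat\theta\in\{\theta_1,\dots,\theta_K\}$ satisfies*
$$\mathbb EJ_{\mathrm D}(\hat\theta)\ge J_{\mathrm P}^*-\beta-2\epsilon\qquad\text{after}\qquad K=\widetilde O\Big(\frac{d\alpha^4}{\sigma^4\epsilon^3}+\frac{d^2\alpha^2}{\sigma^2\epsilon^3}\Big)\ \text{episodes}.$$

The deployed policy thus competes with the best hyperpolicy at the $\widetilde O(\epsilon^{-3})$ rate that Montenegro et al. (2024) obtain for the training objective. Their bound on the gap to $J_{\mathrm D}^*$ concerns the last iterate and contains the term $3L\sigma\sqrt d$, with $L$ a global Lipschitz constant. Ours contains only $J_{\mathrm D}^*-J_{\mathrm P}^*$, which is small as soon as *one* good policy tolerates noise.

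For example, if $J_{\mathrm D}$ is optimal on a ball of radius $\varrho$, this term is at most $\mathbb P(\|Z\|>\varrho)$. A scale $\sigma$ of order $\varrho/(\sqrt d\log(2/\epsilon))$ then suffices, even if $J_{\mathrm D}$ is discontinuous elsewhere.

### 6.2 AB Exploration

We finally consider stationary policies with independent action noise, the setting of Theorem 4.3. Let $\mathcal S$ be finite and $\mu_\theta(s)=\theta_s\in\mathbb R^d$.

**Laplace PG.** At each iteration, run the deterministic policy $\mu_\theta$ for a geometric number of steps, obtaining a state $s$ from its discounted occupancy. Play $\theta_s+Z$ and continue with the noisy policy. Let $R$ be the reward at an independent geometric time, so that $\mathbb E[R\mid s,W,\xi]=Q^\theta(s,\theta_s+Z)$. With probability $R$, add $\Delta$ to $\theta_s$.

**Theorem 6.3 (Finite-sample deployment with AB exploration).** *Suppose that $\rho_0(s)\ge\rho_{\min}>0$ for all $s$. Suppose also that each $r(s,\cdot)$ and $p(s'|s,\cdot)$ is $L$-Lipschitz with an $L$-Lipschitz gradient. For any $\sigma>0$ and $\zeta=K^{-1/2}$, a uniformly chosen iterate satisfies*
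$$\mathbb E\|\nabla J_{\mathrm A}(\hat\theta)\|\le\widetilde O(K^{-1/4}),\qquad\mathbb EJ_{\mathrm D}(\hat\theta)\ge\mathbb EJ_{\mathrm A}(\hat\theta)-\widetilde O(K^{-1/4}).$$
*The hidden factors are polynomial in $|\mathcal S|$, $d$, $L$, $\sigma^{\pm1}$, $(1-\gamma)^{-1}$ and $\rho_{\min}^{-1}$, and logarithmic in $K$ and $1/\sigma_0$.*

## 7. Related Works

**Deterministic deployment.** Our framework is that of Montenegro et al. (2024). It has been extended to decreasing noise levels (Montenegro et al., 2025a) and to constrained MDPs (Montenegro et al., 2025b). These works control deployment by making the noise small. For a convex cost, Jensen's inequality makes the mean at least as good as the randomized controller, a fact used by Herceg (2026). Our results need neither small noise nor convexity.

**Smoothing and local optima.** The donut landscape is due to Lehman et al. (2018), and the lower bound of Theorem 5.1 adapts it to an arbitrary noise. Xu (2024) and Jang et al. (2026) move the maximizers of a smoothed objective towards the true one by transforming the objective. Corollary 4.2 uses the same principle as harmonic potential fields in path planning (Connolly et al., 1990).

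**Mathematical tools.** The link between maximum principles, resolvents and generators is classical (Hunt, 1957; Courrège, 1966; Berg and Forst, 1975). Theorem 3.3 is a version of it suited to deployment, and its proof uses standard arguments. Resolvent noises are known as geometrically infinitely divisible laws (Klebanov et al., 1984); see Kotz et al. (2001) for Laplace laws. Lemma A.1 adapts the integral fluctuation relations of statistical mechanics (Jarzynski, 1997; Seifert, 2005). To our knowledge, the results of Sections 4–6, including the identification of deployment loss with volume expansion, are new.

## 8. Conclusions

We have shown that the shape of the exploration noise decides whether it can be removed without loss. Laplace noise is the only choice that works at all local optima. Its cost in score variance is logarithmic, and its guarantee extends to the iterates of simple PG methods.

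Some limitations remain. Lossless deployment does not remove the bias towards policies that tolerate noise. Our finite-sample guarantees concern averages over iterates, and the AB guarantee requires finitely many states. Extending it to function approximation and evaluating Laplace exploration empirically are natural next steps.

## A. Proofs

### A.1 Proofs from Section 3

We use two standard facts.

**(F1)** Let $\psi:\mathbb R^d\to\mathbb C$ be continuous, with $\psi(0)=0$ and $\psi(-y)=\psi(y)^*$. Suppose that $\sum_{j,k}c_jc_k^*\psi(y_j-y_k)\le0$ whenever $\sum_jc_j=0$. Then some Lévy process satisfies $\mathbb Ee^{iy\cdot X_t}=e^{-t\psi(y)}$. This combines the theorems of Schoenberg and Bochner (Berg and Forst, 1975, §§7–8).

**(F2)** The generator $A$ of a Lévy process maps $C_c^\infty$ into $C_b^\infty$, and $\mathbb E(u-Au)(\theta+X_W)=u(\theta)$ for $u\in C_c^\infty$. If $u$ vanishes near $0$, then $Au(0)=\int u\,d\nu$, where $\nu$ is the Lévy measure. If $\nu=0$, the process is a Brownian motion with drift (Sato, 1999, §§8 and 31).

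**Proof of Theorem 3.3.**

*Sufficiency.* Let $Z=X_W$, and let $f$ be bounded and upper semicontinuous. Let $\tau$ be the first exit time of $X$ from the open ball of radius $\varrho>0$. Right-continuity gives $\tau>0$ almost surely, so $q:=\mathbb P(W\ge\tau)<1$. In particular, $0\in\operatorname{supp}\Phi$.

By the strong Markov property and the memorylessness of $W$,
$$\bar f(\theta)=\mathbb E[f(\theta+X_W);\,W<\tau]+\mathbb E[\bar f(\theta+X_\tau);\,W\ge\tau].$$
At a global maximizer, $\bar f(\theta+X_\tau)\le\bar f(\theta)$. The same holds at a local maximizer if $X$ has continuous paths and $\varrho$ is small. In both cases,
$$(1-q)\bar f(\theta)\le(1-q)\sup_{\|x\|<\varrho}f(\theta+x).$$
Dividing by $1-q$ and letting $\varrho\to0$ gives $\bar f(\theta)\le f(\theta)$.

*Necessity in (i).* Suppose that the global property holds for all $f\in C_b^\infty$, and let $\varphi(y)=\mathbb Ee^{iy\cdot Z}$. If $\varphi(y)=0$, then $f(x)=-\cos(y\cdot x)$ has $\bar f\equiv0$ and $f(0)=-1$, a contradiction. Hence $\psi=1/\varphi-1$ is well defined and continuous. Given $c_j$ with $\sum_jc_j=0$, consider the real trigonometric polynomial
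$$f(x)=-\sum_{j,k}c_jc_k^*\,\frac{e^{i(y_j-y_k)\cdot x}}{\varphi(y_j-y_k)},\qquad\text{for which}\qquad\bar f(\theta)=-\Big|\sum_jc_je^{iy_j\cdot\theta}\Big|^2.$$
The function $\bar f$ attains its maximum $0$ at the origin. Therefore
$$0\le f(0)=-\sum_{j,k}c_jc_k^*\psi(y_j-y_k).$$
By (F1), $\psi$ is the exponent of a Lévy process $X$. The characteristic function of $X_W$ is $\int_0^\infty e^{-t(1+\psi)}dt=\varphi$.

*Necessity in (ii).* If the local property holds on $C_b^\infty$, so does the global one, and we may write $Z=X_W$. Take a nonnegative $u\in C_c^\infty$ that vanishes near $0$, and set $f=u-Au$. By (F2), $\bar f=u$, which has a local maximum at $0$. Hence $0\le f(0)=-\int u\,d\nu$. Since $u$ is arbitrary, $\nu=0$ and the noise is Laplace.

*Strict witnesses.* The last two steps show that a failure always has a witness $f\in C_b^\infty$. We translate it so that the offending maximizer is $0$. Define
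$$w(x)=\mathbb Ee^{-\|x-Z\|^2/2},\qquad\text{so that}\qquad\bar w(\theta)=\mathbb E\big[\cos(\xi\cdot\theta)\,|\varphi(\xi)|^2\big].\tag{3}$$
The function $w\in C_b^\infty$ is positive and vanishes at infinity. Since $\varphi\ne0$ near the origin, $0$ is the unique global maximizer of $\bar w$. Adding a small positive multiple of $w$ to $f$ gives the required witness. ∎

### A.2 Proofs from Section 4

**Proof of Theorem 4.1.** Part (i) is Theorem 3.3 with $f=J_{\mathrm D}$. In (iii), the stacked vector $(\sigma\sqrt W\xi_t)_t$ is itself $\mathrm{Lap}(\sigma)$, so we apply Theorem 3.3 to the noiseless return as a function of $b$.

For (ii), suppose that $\mu$ is maximal within distance $\varrho$, with $\varrho=\infty$ in the global case. Fix $v\in\mathbb Q^d$ with $\|v\|<\varrho$, and define
$$B=\{s:\bar Q^\mu(s,\mu(s)+v)>V^\mu(s)\},\qquad\mu'=\mu+v\mathbf 1_B.$$
Since $J_{\mathrm A}(\mu')\le J_{\mathrm A}(\mu)$, equation (1) shows that the noisy policy of $\mu'$ almost surely never visits $B$. The two policies agree outside $B$, so the noisy policy of $\mu$ almost surely never visits $B$ either.

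Let $\omega_{\mathrm A}$ and $\omega_{\mathrm D}$ be the occupancies of $\mu$ with and without noise. There are countably many $v$, and $\bar Q^\mu(s,\cdot)$ is continuous. Hence, for $\omega_{\mathrm A}$-almost every $s$, the action $\mu(s)$ maximizes $\bar Q^\mu(s,\cdot)$ within distance $\varrho$. For these states, Theorem 3.3 gives
$$Q^\mu(s,\mu(s))\ge V^\mu(s).$$

It remains to show that $\omega_{\mathrm D}\ll\omega_{\mathrm A}$. If $\mathbb E\,p(F|s,\mu(s)+Z)=0$ for a measurable set $F$, then $p(F|s,\mu(s))=0$, by continuity and because $0\in\operatorname{supp}\Phi$. By induction on $t$, the noiseless law of $s_t$ is absolutely continuous with respect to the noisy one. Applying (1) to the deterministic policy concludes the proof. ∎

**Proof of Corollary 4.2.** The noise has a positive density, so $J_{\mathrm P}>0$ everywhere. Since $\mathbf 1_G$ is upper semicontinuous, every local maximizer has $\mathbf 1_G(\theta)\ge J_{\mathrm P}(\theta)>0$.

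In the Gaussian example, $\nabla^2\log J_{\mathrm P}(\theta)=\sigma^{-4}\operatorname{Cov}(\theta+Z\mid\theta+Z\in G)-\sigma^{-2}I$. This is negative definite because $G$ lies in the ball of radius $\sigma$. Thus $J_{\mathrm P}$ is even and strictly log-concave, and its only local maximizer is $0$. ∎

**Proof of Theorem 4.3.** We begin with (ii).

*Step 1: a finite set of witnesses.* Call $g\in C_b^\infty$ *admissible* if $\bar g(0)=0$ and $\bar g(\theta)<0$ for $\theta\ne0$. For each $a\in\mathbb R^d$, Theorem 3.3 provides a global witness $f_a$ for the noise $Z-a$. The function
$$g_a(x)=f_a(x-a)-\mathbb Ef_a(Z-a)$$
is admissible and negative at $a$. With $w$ as in (3), the function $w-\bar w(0)$ is admissible and is at most $-\bar w(0)/2$ outside some ball.

By compactness of that ball and rescaling, there are admissible $g_1,\dots,g_m$ with $|g_j|\le1$, and a constant $\kappa>0$, such that
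$$\min_jg_j(a)\le-\kappa\qquad\text{for all }a\in\mathbb R^d.\tag{4}$$

*Step 2: the MDPs.* Choose $n$ with $(1-1/m)^n\le\delta/3$, and set $\lambda=(1-\delta)^{1/n}$. The states are $1,\dots,n$, an absorbing goal $n+1$, and an absorbing failure state. The initial state is $1$. The reward is $v_i=\lambda^{n+1-i}$ in state $i\le n+1$, and $0$ in the failure state.

For $\iota\in(0,1]$, let $h(x)=\frac12(x+\sqrt{x^2+\iota^2})$. This function is positive and increasing, and $h(x)-h(-x)=x$. An MDP of the family assigns a type $g\in\{g_1,\dots,g_m\}$ to each state $i\le n$. Under action $a$, the process:

- moves to $i+1$ with probability $\frac\lambda2h(g(a))$;
- fails with probability $\frac{1-\lambda}2h(-g(a))$;
- stays at $i$ otherwise.

All three probabilities are in $C_b^\infty$ and bounded away from zero.

*Step 3: the noisy optimum.* Since $\lambda(v_{i+1}-v_i)=(1-\lambda)v_i$, the one-step lookahead of $v$ is
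$$(1-\gamma)v_i+\gamma\,\mathbb E[v_{s'}\mid i,a]=v_i+\tfrac\gamma2(1-\lambda)v_i\,g(a).\tag{5}$$
As $\bar g(0)=0$, the vector $v$ solves the Bellman equation of the noisy policy $\mu\equiv0$. Thus $J_{\mathrm A}(0)=v_1=1-\delta$. Every state is reached with positive probability under every policy. Hence (1), (5) and admissibility show that $0$ is the unique maximizer.

*Step 4: deterministic policies.* Fix actions $a_1,\dots,a_n$, and draw the types independently and uniformly. By (4), with probability at least $1-\delta/3$, some state $i$ has a type with $g(a_i)\le-\kappa$. The goal is then reached with probability at most
$$\frac{\lambda\,h(-\kappa)}{(1-\lambda)\,h(\kappa)},$$
which is at most $\delta/3$ for small $\iota$.

The expected time to absorption is at most $2n/h(-1)$. For $\gamma$ close to $1$, rewards collected before absorption therefore contribute at most $\delta/3$ to the normalized return. The average return is at most $\delta$.

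For (i), take $n=1$. Let $g$ be a positive multiple of $f-\bar f(0)$ with $|g|\le1$, where $f$ is the global or local witness of Theorem 3.3. By (1) and (5), $J_{\mathrm A}(\theta)-J_{\mathrm A}(0)$ has the sign of $\bar g(\theta)$. The estimates of Step 4, with $a_1=0$ and $\kappa=-g(0)$, give $J_{\mathrm D}(0)\le\delta$. ∎

### A.3 Proofs from Section 5

**Proof of Theorem 5.1.**

*Upper bound.* The proposed noise has the law of $\sigma\sqrt\eta\,\xi$ plus an independent $\mathrm{Lap}(\sigma\sqrt{1-\eta})$ vector. Apply Theorem 3.3 to the function $x\mapsto\mathbb Ef(x+\sigma\sqrt\eta\,\xi)$. At a local maximizer $\theta$ of $\bar f$, we obtain
$$\bar f(\theta)\le\mathbb Ef(\theta+\sigma\sqrt\eta\,\xi)\le f(\theta)+\sigma\sqrt{d\eta}.$$
The noise has mean zero and second moment $d\sigma^2$. Fisher information is convex under mixtures, and $W$ stochastically dominates a uniform variable on $[0,1]$. Therefore, for $\eta<1$,
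$$\frac{\sigma^2}d\mathcal I(\Phi)\le\mathbb E\frac1{\eta+(1-\eta)W}\le\frac{\log(1/\eta)}{1-\eta}\le1+\log\frac1\eta=c.$$
For $\eta=1$, the noise is Gaussian and the same conclusion holds.

*Lower bound.* By scaling, assume $d\sigma^2=1$. Fix $\Phi\in\mathcal W(\sigma,c)$, and write $\ell=\ell(\Phi)$ and $h_t=\mathbb Ee^{-t\|Z\|^2}$. We claim that
$$h_t\ge\frac{1-17\ell\sqrt t}{t+2}\qquad\text{for all }t\ge1.\tag{6}$$
Fix $t$, write $h=h_t$, and assume $h(t+2)<1$, since otherwise there is nothing to prove. We construct a donut for $\Phi$. For a differentiable $F$, let $B_F(\theta)=F(\theta)-F(0)-\nabla F(0)\cdot\theta$.

The hole is $k(x)=e^{-t\|x\|^2}$. Since $k$ decreases in $\|x\|$, Chebyshev's association inequality gives
$$\|\nabla\bar k(0)\|\le2t\,\mathbb E[\|Z\|k(Z)]\le2th.$$
The inequality $e^x\ge1+x$ gives $B_{\bar k}(\theta)\ge-th\|\theta\|^2$. Positivity of $\bar k$ gives $B_{\bar k}(\theta)\ge-h-2th\|\theta\|$. Using the first bound for $\|\theta\|\le3$ and the second otherwise,
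$$B_{\bar k}(\theta)\ge-th\min\{\|\theta\|^2,3\|\theta\|\}.\tag{7}$$

The outer slope is the convex Huber function $U$, equal to $\|x\|^2$ for $\|x\|\le6\sqrt t$ and to $12\sqrt t\|x\|-36t$ beyond. It satisfies $U(x)\le\|x\|^2$ and $\|\nabla U(x)\|\le\min\{2\|x\|,12\sqrt t\}$.

The quantity $U(Z+\theta)-U(Z)-\nabla U(Z)\cdot\theta$ is nonnegative. For $\|\theta\|\le3$, it equals $\|\theta\|^2$ on the event $\|Z\|\le3\sqrt t$, which has probability at least $1-1/(9t)$. Extending to larger $\theta$ by convexity, we get
$$B_{\bar U}(\theta)\ge\Big(1-\frac1{9t}\Big)\min\{\|\theta\|^2,3\|\theta\|\}.\tag{8}$$

Now define
$$\kappa=h(t+1)<1,\qquad v=\nabla\bar k(0)+\kappa\nabla\bar U(0),\qquad f(x)=-k(x)-\kappa U(x)+v\cdot x.$$
Then $\bar f(\theta)-\bar f(0)=-B_{\bar k}(\theta)-\kappa B_{\bar U}(\theta)$. Since $(t+1)(1-\frac1{9t})>t$, inequalities (7) and (8) show that $0$ is the unique maximizer of $\bar f$. Moreover,
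$$\bar f(0)-f(0)\ge1-h-\kappa=1-h(t+2).$$
We have $\|v\|\le4\kappa$. Hence $f\to-\infty$ at infinity, and its Lipschitz constant is at most $\sqrt t+12\sqrt t+4\le17\sqrt t$.

To obtain a bounded function, let $f_M=\max\{f,-M\}$. Then $\bar f_M\downarrow\bar f$ locally uniformly, by Dini's theorem. Fix $M_0>-\bar f(0)$. For $M\ge M_0$, maximizers of $\bar f_M$ exist and lie in the compact set $\{\bar f_{M_0}\ge\bar f(0)\}$, so they converge to $0$. Passing to the limit gives $17\ell\sqrt t\ge1-h(t+2)$, which is (6).

Finally, Hardy's inequality states that $4\int\|\nabla u\|^2\ge(d-2)^2\int u^2/\|x\|^2$ for $u\in H^1(\mathbb R^d)$ and $d\ge3$. With $u=\sqrt\phi$, it gives $\mathbb E\|Z\|^{-2}\le a:=cd^2/(d-2)^2$. Set $t_1=3e^{a+2}$. By (6),
$$a\ge\mathbb E\|Z\|^{-2}=\int_0^\infty h_t\,dt\ge\int_1^{t_1}\frac{1-17\ell\sqrt t}{t+2}\,dt\ge a+2-34\ell\sqrt{t_1}.$$
Thus $\ell\ge1/(17\sqrt{t_1})\ge e^{-a/2}/81$. ∎

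### A.4 Proofs from Section 6

**Lemma A.1 (Volume bound).** *Let $(\theta_k)$ be a Markov chain on $\mathbb R^n$ with kernel $P$ and $\theta_0\sim\mathcal N(\theta_{\rm in},\sigma_0^2I)$. Suppose that $\|\theta_{k+1}-\theta_k\|\le\sigma\|\xi_k\|$, where each $\xi_k$ is a standard Gaussian of dimension at most $n$. Suppose also that, for some function $m$,*
$$\int(Ph)(\theta)\,d\theta=\int h(\theta)m(\theta)\,d\theta\qquad\text{for all measurable }h\ge0.$$
*Let $S=\sum_{k=1}^K(1-m(\theta_k))$ and $H=n\log(2+2K\sigma/\sigma_0)$. Then $\mathbb Ee^{S/2}\le e^{H/2}$. In particular, $\mathbb ES\le H$ and $\mathbb P(S>H+2\log(1/\delta))\le\delta$.*

*Proof.* Let $b=\sigma_0+K\sigma$. Let $p_0$ be the density of $\theta_0$, and let $q$ be the density of $\mathcal N(\theta_{\rm in},2b^2I)$. Define $h_K=q$ and $h_{k-1}=P(e^{1-m}h_k)$. Since $me^{1-m}\le1$, we have $\int h_{k-1}\le\int h_k$. By the Markov property,
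$$\mathbb E\Big[e^S\,\frac{q(\theta_K)}{p_0(\theta_0)}\Big]=\int h_0\le1.$$
The ratio $\|\theta_K-\theta_{\rm in}\|/b$ is at most a convex combination of norms of standard Gaussians of dimension at most $n$. By convexity, $\mathbb E\exp(\|\theta_K-\theta_{\rm in}\|^2/(4b^2))\le2^{n/2}$. Hence
$$\mathbb E\frac{p_0(\theta_0)}{q(\theta_K)}\le\Big(\frac{2b^2}{\sigma_0^2}\Big)^{n/2}2^{n/2}=e^H.$$
The Cauchy–Schwarz inequality gives $\mathbb Ee^{S/2}\le e^{H/2}$. The other claims follow from the inequalities of Jensen and Markov. ∎

**Lemma A.2 (Properties of the step).** *Let $f:\mathbb R^d\to[0,1]$ be measurable, and let the noise be $\mathrm{Lap}(\sigma)$. Then $\bar f$ is continuously differentiable, and:*

*(i) $\|\Delta\|\le\sigma\|\xi\|$, $\ \mathbb E\|\Delta\|\le2\sigma\zeta\sqrt d$, and $\mathbb E\|\Delta\|^2\le d\sigma^2\zeta^2\Lambda$;*

*(ii) $\big\|\mathbb E[f(\theta+Z)\Delta]-\frac{\zeta\sigma^2}2\nabla\bar f(\theta)\big\|\le\sigma\zeta^{3/2}$;*

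*(iii) $|\bar f(\theta+x)-\bar f(\theta)-\nabla\bar f(\theta)\cdot x|\le2\zeta\|x\|/\sigma+\Lambda\|x\|^2/\sigma^2$.*

*Proof.* Write $\Delta=\sigma\kappa(W)\xi$, where
$$\kappa(w)=\sqrt w-\sqrt{(w-\zeta)_+}\le\min\{\sqrt w,\zeta/\sqrt w\}\le1.$$
Then $\mathbb E\kappa(W)\le\zeta\sqrt\pi$ and $\mathbb E\kappa(W)^2\le\zeta^2(\frac12+\log\frac1\zeta+\frac1e)\le\zeta^2\Lambda$. This proves (i).

Let $f_w(\theta)=\mathbb Ef(\theta+\sigma\sqrt w\xi)$. Differentiating the Gaussian density gives
$$\nabla f_w(\theta)=\frac{\mathbb E[f(\theta+\sigma\sqrt w\xi)\,\xi]}{\sigma\sqrt w},\qquad\|\nabla f_w\|\le\frac1{2\sigma\sqrt w},\qquad\|\nabla^2f_w\|_{\rm op}\le\frac1{\sigma^2w}.$$
By dominated convergence, $\bar f$ is continuously differentiable and $\nabla\bar f=\mathbb E\nabla f_W$.

The left side of (ii) is therefore at most $\frac\sigma2\,\mathbb E|\kappa(W)-\zeta/(2\sqrt W)|$. For $w\le\zeta$, the absolute difference is at most $\zeta/(2\sqrt w)$. For $w>\zeta$, it equals $\kappa(w)^2/(2\sqrt w)\le\zeta^2/(2w^{3/2})$. Each range contributes at most $\zeta^{3/2}$ to the expectation, which proves (ii).

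For (iii), bound the Taylor remainder of $f_w$ by $\|x\|/(\sigma\sqrt w)$ when $w\le\zeta^2$, and by $\|x\|^2/(2\sigma^2w)$ otherwise. Integrating against $e^{-w}dw$ gives the claim. ∎

**Proof of Theorem 6.1.** The kernel of Laplace PGPE is
$$Ph(\theta)=(1-J_{\mathrm P}(\theta))\,h(\theta)+\mathbb E[J_{\mathrm D}(\theta+Z)\,h(\theta+\Delta)].$$
Integrate over $\theta$. In the second term, use Tonelli's theorem and substitute $\theta-\Delta$ for $\theta$. Since $Z-\Delta=Z^-$, Lemma A.1 applies with
$$m(\theta)=1-J_{\mathrm P}(\theta)+\mathbb EJ_{\mathrm D}(\theta+Z^-).$$
Let $\chi=1-e^{-\zeta}\ge\zeta/2$. By the memorylessness of $W$,
$$Z^-\sim\chi\,\delta_0+(1-\chi)\,\mathrm{Lap}(\sigma).\tag{9}$$
We obtain the exact identity
$$1-m(\theta)=\chi\,\big(J_{\mathrm P}(\theta)-J_{\mathrm D}(\theta)\big),$$
and (i) follows from Lemma A.1.

For (ii), let $g=\|\nabla J_{\mathrm P}(\theta_k)\|$. Conditionally on $\theta_k$, the expected increase of $J_{\mathrm P}$ is
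$$\mathbb E\big[J_{\mathrm D}(\theta_k+Z)\,(J_{\mathrm P}(\theta_k+\Delta)-J_{\mathrm P}(\theta_k))\big].$$
By Lemma A.2, this is at least
$$\frac{\zeta\sigma^2}2g^2-\sigma\zeta^{3/2}g-4\zeta^2\sqrt d-d\zeta^2\Lambda^2\ \ge\ \frac{\zeta\sigma^2}4g^2-6d\zeta^2\Lambda^2,\tag{10}$$
where we used $\sigma\zeta^{3/2}g\le\zeta\sigma^2g^2/4+\zeta^2$. Summing over $k=1,\dots,K$ and using $J_{\mathrm P}\in[0,1]$ proves (ii). ∎

**Proof of Corollary 6.2.** Let $D_k=J_{\mathrm P}^*-\beta-\mathbb EJ_{\mathrm P}(\theta_k)\le1$ and $b=\zeta\sigma^2/(4\alpha^2)\le1/4$. By (10), Jensen's inequality and the choice of $\zeta$,
$$D_{k+1}\le D_k-b(D_k)_+^2+b\epsilon^2.$$
The right side is nondecreasing in $D_k$ on $(-\infty,1]$. Setting $e_k=(D_k-\epsilon)_+$, we get $e_{k+1}\le e_k-be_k^2$, and hence $e_k\le1/(bk)$. Averaging over $k$ and adding the expectation bound of Theorem 6.1(i) yields
$$J_{\mathrm P}^*-\mathbb EJ_{\mathrm D}(\hat\theta)\le\beta+\epsilon+\frac{4\alpha^2(1+\log K)}{\sigma^2\zeta K}+\frac{2d\log(2+2K\sigma/\sigma_0)}{\zeta K}.$$
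Since $\zeta=\widetilde\Theta(\sigma^2\epsilon^2/(d\alpha^2))$, the stated $K$ makes the last two terms sum to at most $\epsilon$. ∎

**Proof of Theorem 6.3.** We write $C$ for constants that are polynomial in the quantities listed in the statement. Let $\omega_{\mathrm D}^\theta$ and $\omega_{\mathrm A}^\theta$ be the deterministic and noisy occupancies. Both are at least $(1-\gamma)\rho_{\min}$ in every state.

Differentiating $(I-\gamma P_\theta)^{-1}$, for the corresponding state transition matrices $P_\theta$, shows that $\omega_{\mathrm D}^\theta(s)$, $J_{\mathrm A}(\theta)$ and $Q^\theta(s,a)$ have $C$-bounded, $C$-Lipschitz gradients in $\theta$, uniformly in $a$. Moreover, $Q^\theta(s,\cdot)$ is $C$-Lipschitz.

Let $g_s(\theta)=\nabla_a\bar Q^\theta(s,a)|_{a=\theta_s}$. Differentiating (1), from $\rho_0$ and from each initial state, gives
$$\nabla_{\theta_s}J_{\mathrm A}(\theta)=\frac{\omega_{\mathrm A}^\theta(s)}{1-\gamma}\,g_s,\qquad\|\nabla_{\theta_s}Q^\theta(s,a)\|\le\frac{\|g_s\|}{1-\gamma}\quad\text{for fixed }a.\tag{11}$$

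*Ascent.* By (11) and Lemma A.2, the conditional expected increase of $J_{\mathrm A}$ in one iteration is at least
$$\sum_s\frac{\omega_{\mathrm D}^\theta(s)\,\omega_{\mathrm A}^\theta(s)}{1-\gamma}\Big(\frac{\zeta\sigma^2}4\|g_s\|^2-\zeta^2\Big)-C\,\mathbb E\|\Delta\|^2\ \ge\ \frac\zeta C\sum_s\|g_s\|^2-C\zeta^2\Lambda.$$
Telescoping gives
$$\mathbb E\sum_s\|g_s(\hat\theta)\|^2\le C\Big(\frac1{\zeta K}+\zeta\Lambda\Big).\tag{12}$$
Together with (11), this proves the first claim.

*Volume.* Let $q_s(\theta,a)=\omega_{\mathrm D}^\theta(s)\,Q^\theta(s,a)$, and let $\Delta^{(s)}$ denote $\Delta$ placed in block $s$. The substitution used for Theorem 6.1 shows that Lemma A.1 applies with $n=|\mathcal S|d$ and
$$m(\theta)=1+\sum_s\mathbb E\big[q_s(\theta-\Delta^{(s)},\theta_s+Z^-)-q_s(\theta,\theta_s+Z)\big].$$
Define the error terms
$$e_s(\theta)=\mathbb E\big[q_s(\theta-\Delta^{(s)},\theta_s+Z^-)-q_s(\theta,\theta_s+Z^-)\big].$$
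By (9) and then (1),
$$1-m(\theta)+\sum_se_s(\theta)=\chi\sum_s\omega_{\mathrm D}^\theta(s)\big(V^\theta(s)-Q^\theta(s,\theta_s)\big)=\chi(1-\gamma)\big(J_{\mathrm A}(\theta)-J_{\mathrm D}(\theta)\big).\tag{13}$$

A Taylor expansion of $q_s$ in its first argument, together with (11), gives
$$|e_s|\le C\big\|\mathbb E[Q^\theta(s,\theta_s+Z^-)\,\Delta]\big\|+C\|g_s\|\,\mathbb E\|\Delta\|+C\,\mathbb E\|\Delta\|^2.$$
Replacing $Z^-$ by $Z$ in the first term costs at most $C\,\mathbb E\|\Delta\|^2$. Lemma A.2 and the inequality $\sqrt\zeta\,\Lambda\le2$ then yield
$$|e_s|\le C\zeta\big(\|g_s\|+\sqrt\zeta\big).$$
Summing (13) along the iterates, and using Lemma A.1 and (12), we conclude that
$$\mathbb E\big[J_{\mathrm A}(\hat\theta)-J_{\mathrm D}(\hat\theta)\big]\le C\left(\frac{\log(2+2K\sigma/\sigma_0)}{\zeta K}+\sqrt{\frac1{\zeta K}+\zeta\Lambda}\right).$$
Taking $\zeta=K^{-1/2}$ proves the second claim. ∎
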